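# NECTAR: OPTIMAL MULTIPARTY PRIVATE SET UNION FROM ONE MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiparty private set union (MPSU) reveals the union of $n$ private sets and nothing else. The most efficient protocols that tolerate arbitrary collusion are semi-honest, and their round count grows with $n$. The recent Pollen protocol needs only one secure aggregation, but it lets a coalition learn which of its own items honest clients also hold.

We determine the communication needed for the full guarantee. A union of at most $M$ items can be computed by adding linear sketches and performing *one* secret polynomial multiplication. Malformed sketches cause a decoding failure, so no proofs of input validity are needed. The resulting protocol, Nectar, takes two rounds against semi-honest adversaries and four against malicious ones. It is statistically secure against any coalition, supports labels, and uses $O(M+n)$ field elements of communication and preprocessing per client on unlabeled sets.

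We also prove a matching lower bound. At security level $\sigma$, with items of at least $2\sigma$ bits, every client must receive $\Omega(M\sigma)$ bits. This holds even if the client gets no output and the protocol has arbitrary correlated randomness and a random oracle. A second, semi-honest protocol removes the dealer: it uses only oblivious transfer, has constant rounds, and meets the worst-case bound up to polynomial factors in the security parameters.

## 1 INTRODUCTION

Pollen (Anonymous, 2027) reduces sparse secure aggregation to *labeled MPSU* (LMPSU), shown in Figure 1. Each of $n$ clients has at most $s$ labeled items. The output is their union, with the labels of equal items added. Pollen's clients insert their items into a linear sketch with random multipliers, and the server decodes the sum of the sketches. Each client's cost is proportional to a bound $M$ on the size of the union.

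Pollen does not provide the standard MPSU guarantee. A coalition that includes the server can subtract its own sketches and decode the union of the honest sets. It then knows which of its items an honest client also holds. Pollen's analysis allows this, since nonzero gradient labels reveal the same fact. For unlabeled sets or zero labels, however, hiding this *overlap* is the main purpose of private set union.

> **Parties.** A server (party $0$) and clients $1,\dots,n$.
>
> **Input.** Party $i$ gives $S_i\subseteq\mathcal V$ and labels $\ell_i:S_i\to\mathbb F^d$. An honest server gives the empty set.
>
> **Output.** $U=\bigcup_i S_i$, and $\ell(\tau)=\sum_{i:\tau\in S_i}\ell_i(\tau)$ for each $\tau\in U$.

*Figure 1: The functionality $\mathcal F_{\rm LMPSU}$. Ordinary MPSU is the case $d=0$.*

**Related Work on MPSU.** Kissner and Song (2005) and Frikken (2007) pass encrypted polynomials from party to party. Blanton and Aguiar (2012) sort all $ns$ items inside generic secure computation. Recent protocols (Gao et al., 2024; 2025; Dong et al., 2025) remove duplicates pairwise and then shuffle sequentially. The best of them communicate $O(ns)$ ciphertexts per party.

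The closest construction to ours is that of Seo, Cheon and Katz (2012). They represent each set by the series of a rational function and multiply each series by a secret random polynomial. They obtain constant rounds with an honest majority, using one secret product per party and zero-knowledge proofs against malicious parties. We show that one product, taken after aggregation, replaces both.

Among lower bounds, Chen et al. (2022) treat secure histograms in which each client uploads one input-dependent message. Damgård et al. (2019; 2021) treat general interactive protocols for specially constructed functionalities, in the information-theoretic setting.

Two questions remain. Can full MPSU, including malicious security, be achieved at Pollen's asymptotic cost and round count? And must each client's cost grow with the whole union, when intersection protocols need only $O(s)$ elements per client (Hazay and Venkitasubramaniam, 2017)? We answer the first positively in the preprocessing model. We answer the second positively for all protocols built from preprocessing, oblivious transfer (OT) and a random oracle.

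*Table 1: Comparison of MPSU protocols. "Linear" means $O(ns)$ elements or ciphertexts per client.*

| Work | Tools | Any coalition | Hides overlap | Malicious | Constant rounds | Linear |
|---|---|---|---|---|---|---|
| Frikken (2007), malicious version | Public key | ✓ | ✓ | ✓ | ✗ | ✗ |
| Seo et al. (2012) | Sharing, proofs | ✗ | ✓ | ✓ | ✓ | ✗ |
| Dong et al. (2025), Gao et al. (2025) | Public key | ✓ | ✓ | ✗ | ✗ | ✓ |
| Pollen | Secure sum | ✓ | ✗ | Privacy only | ✓ | ✓ |
| **Nectar** | Preprocessing | ✓ | ✓ | ✓ | ✓ | ✓ |

**Threat Model.** A static adversary corrupts any proper subset of the $n+1$ parties. Channels are private and rounds are synchronous. In a round of Nectar, every client writes to the server and the server replies. In the preprocessing model, a trusted dealer supplies correlated randomness that is independent of the inputs.

We use the standard simulation definitions. A malicious ideal adversary chooses the corrupted inputs, which may exceed $s$ items, sees the output, and decides which honest parties abort. For malicious security, all parties are receivers. This is the demanding case: if a corrupted server were the only receiver, the ideal adversary could submit empty sets and learn the honest union with no visible effect.

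**Our Contributions.**

- We prove that every client must download a number of bits linear in the union size, with any number of rounds (Theorem 1).
- We give a randomized encoding of the union with $O(M)$ parallel multiplications that remains sound on arbitrary inputs (Theorem 2).
- We construct Nectar, which realizes $\mathcal F_{\rm LMPSU}$ against malicious adversaries and matches the lower bound (Theorem 3). To our knowledge, it is the first protocol with all five properties in Table 1 that does not use fully homomorphic encryption.
- We give a dealer-free, constant-round, semi-honest protocol from OT whose communication per client is nearly linear in $ns$ (Theorem 4).

## 2 NECESSITY OF UNION-SIZE COMMUNICATION

This section shows that hiding the overlap forces every client to pay for the whole union. Appendix A states the cited tools, and Appendix B contains all proofs. Logarithms are base two.

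**Definition 1 (Symmetric-key protocol with preprocessing).** Such a protocol has an arbitrary dealer and a random oracle. The dealer and the parties together make at most $Q\ge1$ oracle queries. Computation, rounds and the length of the dealer's output are unrestricted. A client's *download* is the length of a prefix-free encoding of the messages it receives from other parties.

The model covers ideal OT, oblivious linear evaluation (OLE) and multiplication triples, since the dealer can supply their random instances.

**Theorem 1 (Download lower bound).** *There is a constant $\gamma$ such that the following holds. Let $b\ge1$ and $K\le(n-1)s$ be integers with $|\mathcal V|\ge K2^b$. Consider a protocol as in Definition 1, and fix a client $c$. Suppose that:*

1. *Whenever all $|S_i|\le s$ and $|U|\le K+1$, the server outputs $U$ with probability at least $1-2^{-b-8}$.*
2. *Whenever another client holds $x$, the semi-honest coalition of all parties other than $c$ distinguishes $S_c=\emptyset$ from $S_c=\{x\}$ with advantage at most $1/100$, using $(Q2^b)^\gamma$ oracle queries.*

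*Then, on some input, the expected download of $c$ is at least $Kb/2$ bits.*

If $c$ receives little, its conversation does not bind the coalition to its input. The coalition can then reinterpret the conversation with some of its items removed, and check whether they reappear in the output. The proof combines this binding argument, in the spirit of Damgård et al. (2019), with the oracle-learning method of Barak and Mahmoody (2017). Mahmoody, Maji and Prabhakaran (2014) used that method for feasibility questions in secure computation.

**Necessity Result.** In the model of Definition 1, MPSU against arbitrary collusion needs $\Omega(n^2s)$ total communication in the worst case. It also cannot be done with a single simultaneous upload, even if only the server receives output.

## 3 A ONE-MULTIPLICATION CHARACTERIZATION OF THE UNION

A linear sketch reveals a coefficient for each item, and the overlap leaks through these coefficients. We instead reveal a random vector from a *subspace* that depends only on the union.

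### 3.1 Encoding and Decoding

Let $\mathbb F$ be a field of size $q$ with $\mathcal V\subseteq\mathbb F$. Fix $M\ge1$, put $N=3M$, and assume $q\ge2N$. Define

$$\varphi(\tau)=(1,\tau,\dots,\tau^{N-1})^{\mathsf T},\qquad \Phi(X)=\operatorname{span}\{\varphi(\tau):\tau\in X\}.$$

Any $N$ of the vectors $\varphi(\tau)$ are independent. For $v:\mathcal V\to\mathbb F$, let

$$\operatorname{syn}(v)=\Big(\sum_\tau v(\tau)\tau^k\Big)_{k=0}^{2N-2}.$$

This is the usual syndrome sketch (see Dodis et al., 2008). For $p\in\mathbb F^{2N-1}$, let $\operatorname{Hank}(p)$ be the matrix $(p_{a+b})_{0\le a,b<N}$. Then

$$\operatorname{Hank}(\operatorname{syn}v)=\sum_\tau v(\tau)\,\varphi(\tau)\varphi(\tau)^{\mathsf T}.\tag{1}$$

A *sketch* is any tuple $P=(P^{(0)},\dots,P^{(d)})$ of vectors in $\mathbb F^{2N-1}$. It *encodes* a set $X$ if $P^{(j)}=\operatorname{syn}(v_j)$ for functions $v_j$ whose supports have union $X$. Let $W(P)$ be the sum of the column spaces of the matrices $\operatorname{Hank}(P^{(j)})$.

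**Encode.** As in Pollen, client $i$ draws a uniform *tag* $v_0(\tau)\in\mathbb F$ for each $\tau\in S_i$. For $j\ge1$, it lets $v_j(\tau)$ be the $j$th coordinate of $\ell_i(\tau)$. All $v_j$ vanish outside $S_i$. Its sketch is $P_i=(\operatorname{syn}v_j)_{j=0}^d$.

**Multiply.** Given $P=\sum_iP_i$, draw secret uniform $\rho_0,\dots,\rho_d\in\mathbb F^N$. Output $Z=(w,y)$, where

$$w=\sum_{j=0}^d\operatorname{Hank}(P^{(j)})\rho_j$$

and $y=y(P)$ lists the first $M$ entries of each of $P^{(1)},\dots,P^{(d)}$. The vector $w$ is uniform in $W(P)$.

**Decode.** Call $w$ *sparse* if $w=\sum_\tau v(\tau)\varphi(\tau)$ for some $v:\mathcal V\to\mathbb F$ with at most $M$ nonzero values. Such a $v$ is unique. Output its support as $U$, and solve the Vandermonde system given by $y$ for the labels on $U$. Output $\bot$ if either step fails.

Each Hankel product is one truncated polynomial product, and it takes $2N-1$ parallel field multiplications. To see this, fix distinct $\xi_1,\dots,\xi_{2N-1}$ and write $p=\sum_kc_k(\xi_k^a)_{a=0}^{2N-2}$, where the $c_k$ are linear in $p$. Then $\operatorname{Hank}(p)\rho=\sum_kc_k\langle\varphi(\xi_k),\rho\rangle\varphi(\xi_k)$.

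### 3.2 Privacy and Soundness

**Lemma 1 (Sketches and subspaces).** *(a) If $P$ encodes $X$ and $|X|\le N$, then $W(P)=\Phi(X)$. (b) If $W(P)\subseteq\Phi(X)$ for some $X\subseteq\mathcal V$ with $|X|<N$, then $P$ encodes a subset of $X$.*

**Lemma 2 (Sparsity dichotomy).** *Let $W\subseteq\mathbb F^N$ be a subspace. Either $W\subseteq\Phi(X)$ for some $X\subseteq\mathcal V$ with $|X|\le M$, or a uniform element of $W$ is sparse with probability at most $(M+1)/q$.*

**Theorem 2 (Union from one multiplication).** *Let $H$ be the union of the honest sets. Add any fixed sketch $P^*$ to the honest sketches and apply Multiply.*

1. *The vector $w$ is within statistical distance $|H|/q$ of uniform on $W(P^*)+\Phi(H)$.*
2. *If $P^*$ is a sum of honestly generated sketches of sets with union $X$, then $W(P^*)=\Phi(X)$ except with probability $|X|/q$ over their tags. This holds for $X$ of any size.*
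3. *If $P^*$ encodes no set of size at most $M$, then Decode outputs $\bot$ except with probability $(|H|+M+1)/q$.*

Parts 1 and 2 hide the overlap, because $\Phi(X)+\Phi(H)=\Phi(X\cup H)$. Part 1 also shows that an adversary cannot cancel honest items. Part 3 takes the place of a validity proof.

## 4 LABELED MPSU PROTOCOLS

### 4.1 The Nectar Protocol

Nectar evaluates Multiply with one Beaver triple (Beaver, 1991) and checks the result with a global authentication key (Damgård et al., 2012). Authenticating each client's input separately would cost another factor of $n$. Theorem 2 lets us authenticate only the sum.

Put $m=N+Md$. For $\theta=(\rho_0,\dots,\rho_d,c)$ with $c\in\mathbb F$, define the bilinear map

$$T(\theta,P)=\Big(\sum_j\operatorname{Hank}(P^{(j)})\rho_j,\ c\cdot y(P)\Big)\in\mathbb F^m.$$

For $a\in\mathbb F$ and $z\in\mathbb F^m$, let $h_a(z)=\sum_{k=1}^mz_ka^k$.

> **Dealer.** Draw a uniform sketch $A$, and uniform $\rho_0,\dots,\rho_d\in\mathbb F^N$, $\alpha\in\mathbb F$ and $\mu\in\mathbb F^m$. Set $\theta=(\rho_0,\dots,\rho_d,1)$ and $C=T(\theta,A)$. Give each party $j$ a uniform key $(a_j,b_j)\in\mathbb F^2$, and set $t_j=h_{a_j}(\mu)+b_j$. Additively share
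> $$A,\ \theta,\ C,\ \alpha,\ \alpha\theta,\ \alpha C,\ \mu,\ t_0,\dots,t_n$$
> among all $n+1$ parties. Write $[\cdot]_i$ for party $i$'s share.
>
> In each round, the server adds its own contribution to those of the clients.
>
> **Round 1.** Party $i$ contributes $P_i-[A]_i$. The server returns the sum $E$.
>
> **Round 2.** Party $i$ contributes $T([\theta]_i,E)+[C]_i$. The server returns the sum $Z$ to the receivers.
>
> **Round 3.** Party $i$ contributes $T([\alpha\theta]_i,E)+[\alpha C]_i-[\alpha]_iZ+[\mu]_i$. The server returns the sum $G$.
>
> **Round 4.** Party $i$ contributes its shares of $t_0,\dots,t_n$. The server returns $t_j$ to party $j$.
>
> **Output.** Party $j$ accepts if $t_j=h_{a_j}(G)+b_j$, and then outputs $\mathrm{Decode}(Z)$. Otherwise it outputs $\bot$.

*Figure 2: Nectar. In the semi-honest version, the receivers decode after Round 2.*

**Theorem 3 (Security against any coalition).** *The following hold against computationally unbounded adversaries.*

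1. *If $|U|\le M$, the two-round protocol realizes $\mathcal F_{\rm LMPSU}$ against semi-honest adversaries with error at most $3M/q$. The receivers may be the server and any subset of the clients.*
2. *If the honest parties hold at most $M$ distinct items, the four-round protocol realizes $\mathcal F_{\rm LMPSU}$ with abort against malicious adversaries, with error at most*
$$\frac{2M+1+(n+1)(m+1)}{q}.$$

*Each client sends at most $12M+8Md+n+1$ field elements and receives at most as many. It takes $O(M(d+1)+n)$ elements from the dealer. Its computation is quasi-linear in this quantity, up to factors polynomial in $\log q$.*

By Theorem 2(2), exceeding the capacity does not harm privacy. In the semi-honest setting, the capacity therefore need not be known.

**Corollary 1 (No advance bound on the union).** *If all parties are receivers, semi-honest LMPSU can be computed in $O(\log(|U|+2))$ rounds with error $O(|U|\log(|U|+2)/q)$. Each client communicates $O((|U|+1)(d+1))$ field elements and consumes as much preprocessing.*

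### 4.2 Removing the Dealer

Generating the triple in Figure 2 by pairwise OLE would cost $O(M)$ calls for each pair of parties. The next protocol uses the sparsity of each client's input to make the cost per pair nearly linear in $s$.

Let $\Lambda=\sigma+\lceil\log M\rceil$ and $B=\lceil M/\Lambda\rceil$. Let $g:\mathcal V\to[B]$ be a public random function, and put $\chi(\tau)=(1,\tau,\dots,\tau^{6\Lambda-1})$. A *table* consists of $B$ buckets, each in $\mathbb F^{6\Lambda}$. Clients pad their sets to size $s$ with dummy items that have $\chi=0$ and $g=1$.

For every item $\tau$ of client $i$ and every other client $j$, run the following in parallel.

1. By all-but-one OT (Fact 2), $j$ obtains a pseudorandom table $(L_1,\dots,L_B)$, and $i$ obtains every bucket except $L_{g(\tau)}$.
2. Client $j$ draws a uniform $r\in\mathbb F$. By $6\Lambda$ OLEs, $i$ learns $r\chi(\tau)-\sum_kL_k$, and hence $r\chi(\tau)-L_{g(\tau)}$.

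The two clients now hold additive shares of the table with $r\chi(\tau)$ in bucket $g(\tau)$ and zero elsewhere. Each client adds up all its shares. For each of its own items $\tau$, it also adds a fresh uniform multiple of $\chi(\tau)$ to bucket $g(\tau)$.

One secure sum (Bonawitz et al., 2017) gives the server the total table and $y(P)$. The server decodes each bucket and then solves for the labels.

**Theorem 4 (Constant rounds from OT).** *For $|U|\le M$, this protocol realizes $\mathcal F_{\rm LMPSU}$ with output to the server, with computational security against any semi-honest coalition. Its correctness error is at most $2^{-\sigma}+M/q$, and it has constant rounds. Each client takes part in $O(ns\log M)$ OTs, $O(ns\Lambda)$ OLEs, and one secure sum of $O(M(d+1)+\Lambda)$ field elements.*

Each OLE reduces to $O(\log q)$ parallel OTs (Gilboa, 1999).

## 5 COST COMPARISON

Take unlabeled items of between $2\sigma$ and $O(\sigma)$ bits, and suppose $n\le M\le\min\{(n-1)s,\,2^\sigma\}$. Theorem 3 gives error $2^{-\sigma}$ with $\log q=O(\sigma)$. Theorem 1 applies with $K=M-1$ and $b=\Omega(\sigma)$. Together they give the following.

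**Corollary 2 (Optimal communication).** *In this range, consider protocols as in Definition 1 that have error $2^{-\sigma}$ and are private against any coalition making $Q^\gamma2^{\Omega(\sigma)}$ queries. Their optimal communication per client is*

$$\boxed{\Theta(M\sigma)\text{ bits}.}$$

*The lower bound holds for semi-honest security, output to the server only, and any number of rounds. Nectar meets it with malicious statistical security, output to everyone, and four rounds.*

Nectar's communication is within a constant factor of Pollen's, whose table has about $1.3M(d+3)$ elements. When the sets overlap heavily, $M$ can be much smaller than $ns$. Nectar then also communicates asymptotically less than protocols that shuffle all $ns$ items. These comparisons are analytical, and we have not implemented the protocols.

## 6 CONCLUSION

One secret multiplication turns an additive sketch into a fully private, maliciously secure set union. The resulting communication is optimal among protocols based on preprocessing, OT and a random oracle.

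Three limits remain. Malicious security is with abort, so it does not guarantee delivery. The dealer-free protocol is semi-honest, and its local work grows as $nsM$. Finally, the lower bound does not cover stronger tools such as homomorphic encryption.

## A PRELIMINARIES

**Fact 1 (Independence learner; Barak and Mahmoody, 2017; see also Dachman-Soled et al., 2011).** Let Alice and Bob have independent coins, interact for any number of rounds, and make at most $Q$ queries to a random oracle. For every $\eta\in(0,1)$, there is an eavesdropper that reads the transcript, makes $\operatorname{poly}(Q/\eta)$ queries, and has the following property. Given its view $e$, the joint law of Alice's and Bob's views is, on average over $e$, within statistical distance $\eta$ of the product of its marginals.

**Fact 2 (All-but-one OT; Boyle et al., 2019; Schoppmann et al., 2019).** With a pseudorandom generator and $\lceil\log B\rceil$ parallel OTs of seeds, a sender obtains $B$ strings and a receiver obtains all but one, at an index of its choice. A semi-honest sender learns nothing about the index. The missing string is pseudorandom given the receiver's view.

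**Fact 3 (Fast algebra; see von zur Gathen and Gerhard, 2013).** A function with at most $k$ nonzero values is determined by its first $2k$ power sums $\sum_\tau v(\tau)\tau^a$. Recovering it, computing power sums, solving Vandermonde systems and multiplying by Hankel matrices all take expected quasi-linear time, up to factors polynomial in $\log q$.

## B PROOFS

**Proof of Theorem 1 (Download lower bound)**

*The experiment.* Identify a subset of $\mathcal V$ with $[K]\times[2^b]$. Alice plays both client $c$ and the dealer, and her first message gives Bob the dealer's output for all other parties. Bob plays those parties. He draws independent uniform $y_1,\dots,y_K\in[2^b]$ and distributes $Y=\{(a,y_a):a\in[K]\}$ among his clients in a fixed way. Alice takes $S_c=\emptyset$ with probability $1/2$. Otherwise she takes $S_c=\{x\}$, with $x$ uniform in $[K]\times[2^b]$.

Apply Fact 1 with $\eta=2^{-b-8}$. Given the eavesdropper's view $e$, draw a fresh view of Bob from its conditional law. Let $Y'$ be the input and $O'$ the server's output in that view. By Fact 1 and correctness,

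$$\Pr[O'\ne Y'\cup S_c]\le2\eta.\tag{2}$$

For a suitable $\gamma$, the coalition can sample $(Y',O')$ within its query budget. It knows the transcript, and the resampling uses no queries.

*Two worlds.* In World 0, condition on $S_c=\emptyset$, and let $x$ be a uniform element of $Y$. In World 1, condition on $S_c=\{x\}$ with $x\in Y$. These events have probabilities $1/2$ and $2^{-b-1}$, and they concern only the inputs. Both worlds are therefore ordinary executions, with the same law of $(Y,x)$. By privacy, every event in $(Y,x,Y',O')$ has probabilities within $1/100$ in the two worlds.

By (2), $\Pr_0[O'\ne Y']\le4\eta$, so $\Pr_1[O'\ne Y']\le4\eta+1/100$. Also by (2), $\Pr_1[O'\ne Y'\cup\{x\}]\le2^{b+2}\eta$. If neither event occurs, then $x\in Y'$. Applying privacy again gives

$$\Pr\nolimits_0[x\notin Y']\le\tfrac{2}{100}+(2^{b+2}+4)\eta<\tfrac1{16}.$$

*Counting information.* Work in World 0. The set $Y'$ predicts the independent values $y_a$ with average error below $1/16$. Let $h$ be the binary entropy function. Fano's inequality and concavity give

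$$I(Y;Y')\ge K\Big(\tfrac{15}{16}b-h(\tfrac1{16})\Big)\ge Kb/2.$$

Let $\omega$ consist of the oracle, Alice's coins, and the coins used for eavesdropping and resampling. It is independent of $Y$. Together with the download $z$ of client $c$, it determines the transcript, then $e$, and then $Y'$. Hence

$$I(Y;Y')\le I(Y;z\mid\omega)\le H(z)\le\mathbb E|z|.\qquad\square$$

**Proof of Lemma 1 (Sketches and subspaces)**

(a) By (1), $\operatorname{Hank}(P^{(j)})=VDV^{\mathsf T}$. Here $V$ has columns $\varphi(\tau)$ for $\tau\in\operatorname{supp}v_j$, and $D$ is diagonal and invertible. Since $V$ has full column rank, $DV^{\mathsf T}$ is onto. The column space is therefore $\Phi(\operatorname{supp}v_j)$. Sum over $j$.

(b) Every vector in $\Phi(X)$ satisfies the linear recurrence with characteristic polynomial $\prod_{\tau\in X}(z-\tau)$. Since $|X|+1\le N$, any $|X|+1$ consecutive entries of $P^{(j)}$ appear consecutively in some column of $\operatorname{Hank}(P^{(j)})$. So all of $P^{(j)}$ satisfies the recurrence. Its solution space has dimension $|X|$ and is spanned by the sequences $(\tau^k)_k$ for $\tau\in X$. $\square$

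**Proof of Lemma 2 (Sparsity dichotomy)**

The zero vector is sparse. Choose a sparse $w_0\in W$ whose representation $v_0$ has a support $X_0$ of maximum size. If $W\subseteq\Phi(X_0)$, we are done. Otherwise $W\cap\Phi(X_0)$ occupies a fraction $p_0\le1/q$ of $W$. The remaining points are partitioned into punctured lines

$$\{w_0+\lambda u:\lambda\ne0\},\qquad u\in W\setminus\Phi(X_0).$$

We show that each contains at most $M$ sparse points.

Suppose $w_0+\lambda_1u$ is sparse, with $\lambda_1\neq0$ and representation $v_1$. Put $e=(v_1-v_0)/\lambda_1$. For every $\lambda$, the function $v_0+\lambda e$ represents $w_0+\lambda u$ and has support of size at most $2M$. If this point also has a sparse representation $v$, then $v-v_0-\lambda e$ represents zero and has support of size at most $3M=N$. Hence $v=v_0+\lambda e$.

Since $u\notin\Phi(X_0)$, the function $e$ is nonzero somewhere outside $X_0$. For $\lambda\ne0$, so is $v$. By maximality of $|X_0|$, it follows that $v_0(\tau)+\lambda e(\tau)=0$ for some $\tau\in X_0$. Each such $\tau$ allows at most one $\lambda$, which proves the claim.

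The sparse fraction of $W$ is thus at most $p_0+(1-p_0)M/(q-1)\le(M+1)/q$. $\square$

**Proof of Theorem 2 (Union from one multiplication)**

1. For $\tau\in H$, let $R_\tau$ be the sum of the honest tags, and let $l_j(\tau)$ be the sum of the honest $j$th label coordinates. The $R_\tau$ are independent and uniform. Write $\rho_j(\tau)=\langle\varphi(\tau),\rho_j\rangle$. By (1),
$$w=\sum_j\operatorname{Hank}(P^{*(j)})\rho_j+\sum_{\tau\in H}\Big(R_\tau\rho_0(\tau)+\sum_{j\ge1}l_j(\tau)\rho_j(\tau)\Big)\varphi(\tau).$$
The first sum is uniform on $W(P^*)$. Except with probability $|H|/q$, we have $\rho_0(\tau)\ne0$ for every $\tau\in H$. For each such choice of the $\rho_j$, the coefficients in parentheses are independent and uniform. Replacing them by fresh uniform values therefore changes the law of $w$ by at most $|H|/q$. The result is uniform on $W(P^*)+\Phi(H)$.

2. If $|X|\le N$, all summed tags are nonzero except with probability $|X|/q$, and Lemma 1(a) applies. If $|X|>N$, the determinant of $\sum_{\tau\in X}R_\tau\varphi(\tau)\varphi(\tau)^{\mathsf T}$ is a polynomial of degree $N$ in the summed tags. It is nonzero, as setting $N$ tags to one and the rest to zero shows. By the Schwartz–Zippel lemma, $W(P^*)=\mathbb F^N=\Phi(X)$ except with probability $N/q$.

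3. By Lemma 1(b), $W(P^*)$ lies in no $\Phi(X)$ with $|X|\le M$. Neither does $W(P^*)+\Phi(H)$. Apply part 1 and Lemma 2. $\square$

**Proof of Theorem 3 (Security against any coalition)**

We first replace the interaction by an ideal call to Multiply, and then simulate that call from $\mathcal F_{\rm LMPSU}$. Let $P_H$ be the sum of the honest sketches. In an honest execution, $Z=T(\theta,P)$ and $G=\mu$, so every party accepts.

In Steps 1 and 2 we let the adversary see every contribution and choose every reply, including the server's own copy. This covers both honest and corrupted servers. Write $E^j,Z^j,G^j$ for the replies to party $j$.

*Step 1: Simulating the interaction.* Fix an honest party $o$. We may assume that $o$ holds $P_H$ and that the other honest parties hold zero. Indeed, shifting the honest shares of $A$ by the corresponding differences preserves their law and every message.

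The simulator draws uniform shares for all parties except $o$, and runs the other honest parties itself. A bar denotes the sum of these shares. It also draws $\alpha$, $\mu$ and all keys $(a_j,b_j)$. It produces the contributions of $o$ as follows.

- The first contribution is $E_o=P_H-A+\bar A$. It is uniform and independent of $\theta$, $P_H$ and the simulator's other choices, so the simulator draws it at random.
- On receiving $E^o$, the simulator submits $P^*=E^o-E_o+\bar A$ to the ideal call. Since $A+E^o=P_H+P^*$, and $\theta$ is still independent of the view, the answer has the same law as
$$Z^*=T(\theta,A+E^o).$$
The second contribution is $Z^*-T(\bar\theta,E^o)-\bar C$.
- The third contribution is
$$\alpha(Z^*-Z^o)+\mu-\big(T(\overline{\alpha\theta},E^o)+\overline{\alpha C}-\bar\alpha Z^o+\bar\mu\big).$$
- The fourth contribution consists of the values $t_j-\bar t_j$.

The view and the acceptance decisions are thus simulated perfectly. The simulator delivers $Z^*$ to the honest parties that accept. The executions differ only if an honest party $j$ accepts with $Z^j\ne Z^*$.

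*Step 2: Wrong values are rejected.* Fix an honest party $j$, the inputs and tags, and the adversary's coins.

First consider acceptance with $G^j\ne\mu$. Because $b_j$ is uniform, $a_j$ is independent of $\mu$, $t_j$ and all messages. Acceptance requires the delivered checksum minus $t_j$ to equal $h_{a_j}(G^j-\mu)$. This is a nonconstant polynomial in $a_j$ of degree at most $m$. The event has probability at most $m/q$.

Next consider the event that $G^j=\mu$ and $Z^j\ne Z^*$. For $\lambda\in\mathbb F$, change the dealer's output by

$$[\alpha]_j\mathrel{+}=\lambda,\qquad[\alpha\theta]_o\mathrel{+}=\lambda\theta,\qquad[\alpha C]_o\mathrel{+}=\lambda C,$$

$$[\mu]_j\mathrel{+}=\lambda Z^j,\qquad[\mu]_o\mathrel{-}=\lambda Z^*.$$

Adjust party $j$'s shares of the checksums to match the new $\mu$. The first two rounds do not depend on the changed values, so neither do $Z^j$ and $Z^*$. These maps therefore define an action of $(\mathbb F,+)$ on the equally likely valid dealer outputs.

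Every Round 3 contribution is unchanged, also when $j=o$. Hence $G^j$ is unchanged, while $\mu$ moves by $\lambda(Z^j-Z^*)$. If $Z^j\ne Z^*$, at most one of the $q$ points of an orbit has $G^j=\mu$. This event has probability at most $1/q$.

A union bound over the honest parties gives error at most $(n+1)(m+1)/q$.

*Step 3: Malicious inputs.* Given $P^*$, the simulator uses Fact 3 to test whether it encodes a set $X$ with $|X|\le M$.

If it does, the simulator submits $X$ with its decoded labels and receives $(U,\ell)$. It draws $w$ uniformly from $\Phi(U)$ and computes $y$ from $\ell$. By Lemma 1(a) and Theorem 2(1), this view is within $|H|/q$ of the real one. If $|U|\le M$, Decode returns $(U,\ell)$ unless a coefficient of $w$ is zero, which has probability at most $M/q$. If $|U|>M$, the simulator aborts. In that case $\dim\Phi(U)>M$, so by Lemma 2 Decode also rejects, except with probability $(M+1)/q$.

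If $P^*$ encodes no such set, the simulator submits empty sets and learns $H$ with its summed labels. It draws $w$ uniformly from $W(P^*)+\Phi(H)$, computes $y$, and aborts. Theorem 2(1) justifies this view. As in the proof of Theorem 2(3), Decode rejects this $w$ except with probability $(M+1)/q$.

In both cases the error is at most $(|H|+M+1)/q\le(2M+1)/q$. Adding the error from Step 2 proves part 2.

*Step 4: Semi-honest inputs.* If no receiver is corrupted, the server is honest. The coalition then sees only its own shares and a uniform $E$.

Otherwise, the simulator generates the coalition's sketches honestly, and Step 1 applies with $P^*$ equal to their sum. By Theorem 2(1–2), jointly with the coalition's coins, $w$ is within $2|U|/q$ of an independent uniform element of $\Phi(U)$. The simulator samples such an element and computes $y$ from the output. Decoding adds error at most $M/q$. This proves part 1.

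*Cost.* The four contributions have lengths $(2N-1)(d+1)$, $m$, $m$ and $n+1$, and the replies are no longer. The running time follows from Fact 3. $\square$

**Proof of Corollary 1 (No advance bound on the union)**

Run the two-round protocol with $M=1,2,4,\dots$ and fresh randomness until Decode succeeds. If $U=\emptyset$, the first run is exact. Otherwise, Step 4 simulates each run with error $2|U|/q$, even when $M<|U|$. In such a run, Lemma 2 shows that a uniform element of $\Phi(U)$ is rejected except with probability $(M+1)/q$. In the first run with $M\ge|U|$, such an element is decoded correctly except with probability $|U|/q$. There are $O(\log(|U|+2))$ runs, and their costs form a geometric series. $\square$

**Proof of Theorem 4 (Constant rounds from OT)**

The strings $L_k$ cancel in the total table. Its bucket $k$ equals

$$\sum_{\tau\in U:\,g(\tau)=k}R_\tau\chi(\tau),$$

where $R_\tau$ is the sum of all multipliers drawn for $\tau$. These values are independent and uniform.

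A bucket's load $J$ satisfies $\mathbb E\,2^J\le e^{M/B}\le e^\Lambda$. Thus $\Pr[J>3\Lambda]\le(e/8)^\Lambda\le2^{-\Lambda}$. Except with probability $B2^{-\Lambda}+M/q\le2^{-\sigma}+M/q$, every load is at most $3\Lambda$ and every $R_\tau$ is nonzero. Fact 3 then recovers $U$ and its labels.

For privacy, treat OT, OLE and the secure sum as ideal. We may assume that some client is honest. When a corrupted client helps an honest owner, its view does not depend on the owner's item. When an honest client helps a corrupted owner, use Fact 2 and a hybrid argument to replace the missing string $L_{g(\tau)}$ by a uniform one. This leaves the total table unchanged. The owner's OLE output is now uniform and independent of $r$.

Every $R_\tau$ then has a uniform summand that is independent of the coalition's view before the secure sum. This summand is the owner's own multiplier if some owner of $\tau$ is honest, and an honest helper's $r$ otherwise. The simulator can therefore draw all $R_\tau$ independently and compute the result of the secure sum from $(U,\ell)$.

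The cost follows by counting the $2(n-1)s$ parallel subprotocols in which each client takes part. $\square$
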